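# When Can Feedback Prevent Exploding Policy Gradients? A Topological Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding a stabilizing controller in the policy class is a standard remedy for exploding policy gradients. Its guarantees assume that the closed loop contracts along every trajectory. We ask when feedback can deliver such guarantees on average over rollouts, and find that the topology of the state space decides. Consider tracking tasks whose initial states are spread over that space. Under a controllability condition and a mild dimension condition, some stabilizing feedback keeps the $p$-th moment of the gradient bounded over all horizons if and only if the first $\lfloor p\rfloor$ homotopy groups vanish. The obstruction is strongest for robots with a heading angle, a free revolute joint or a floating base. There, a tracking cost of $\alpha^T$ forces a gradient variance of order at least $\alpha^{-T}$, this exponent is sharp, and arbitrarily small model errors can be amplified exponentially. With nondegenerate process noise, a single stable equilibrium makes the variance explode from every initial state. On simply connected spaces we construct feedback that tolerates a fixed amount of model error at every horizon.

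## 1 Introduction

Learning on a physical robot requires useful policy gradients from few rollouts. An efficient approach is to record a real trajectory and back-propagate along it with the Jacobians of an approximate model [2, 3]. The difficulty is that long products of Jacobians can grow exponentially. This inflates both the variance of the estimator and the effect of model errors [4, 5, 6].

Westenbroek, Levy and Fridovich-Keil [1] address this by building a tracking controller into the policy. They prove polynomial bounds on bias and variance when the closed loop contracts along every trajectory, and they ask how much model mismatch the method can absorb.

However, contraction from all initial states is possible only on a contractible state space, and the state spaces of their car, quadruped and double pendulum are not contractible. In control theory this obstruction is often harmless, because the exceptional states can be confined to a set of measure zero. Bias and variance are averages, so one might expect it to be harmless for learning too.

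We show that this depends on a single integer: the dimension $k(\mathcal X)$ of the first nonzero homotopy group of the state space. The contributions are:

- **A lower bound for every stabilizing feedback.** The $k$-th moment of the gradient is unbounded, and all higher moments grow exponentially. For $k=1$ this gives exponential variance, exponential sample complexity and no tolerance to model error (Theorem 1).
- **A lower bound under noise.** For $k=1$, local stability at one point already forces exponential variance, whatever the initial state (Theorem 2).
- **A matching construction.** Feedback designed from the model alone bounds any given moment of order $p<k$, robustly to mismatch. The same construction attains the variance exponent of Theorem 1. It covers underactuated systems such as the unicycle (Theorem 3).

## 2 Related Work

Exploding gradients are usually attributed to chaos or stiff contact [4, 5, 6]; see [7] for a recent survey. Suh et al. [6] and Onoda et al. [8] explain how rare, large samples defeat a batch average. Lu et al. [9] observe heavy tails even with smooth learned models. Ziemann et al. [10] prove gradient estimation lower bounds for poorly controllable linear systems, and Vemula et al. [11] bound the effect of model error in linear-quadratic learning control. Our lower bounds hold for smooth, fully actuated, non-chaotic systems, and they apply to every stabilizing feedback.

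Topological obstructions to global stabilization are classical [12, 13]. The closest mathematical results are due to Li [14] and Elworthy and Rosenberg [15], who show that moment stability of a stochastic flow forces homotopy groups to vanish. Also close is White's theorem [16] that the identity map is homotopic to maps of arbitrarily small $p$-energy exactly when the first $\lfloor p\rfloor$ homotopy groups vanish. We use the observation behind these results: a sphere that is not null-homotopic cannot be made small. By itself this only prevents sensitivities from decaying. We obtain sharp exponential growth for gradients of the reward, together with a converse realized by feedback.

The construction borrows random centers of projection [17], engulfing [18], Coron's return method [19], and the idea of realizing diffeomorphisms by feedback [20]. The proof of Theorem 2 adapts an inequality of Feng [21] for irreducible families of matrices.

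## 3 Problem Formulation

The state space $\mathcal X$ is a connected smooth $n$-manifold. It is either closed or diffeomorphic to the interior of a compact manifold with boundary. Define

$$k(\mathcal X)=\min\{j\ge1:\text{the }j\text{-th homotopy group of }\mathcal X\text{ is nonzero}\},$$

with $\min\emptyset=\infty$. Thus $k=1$ for tori, $SE(2)$, $SO(3)$ and $SE(3)$, and $k(S^j)=j$. Appending velocities does not change $k$. We embed $\mathcal X$ in a Euclidean space and regard Jacobians as matrices that vanish on normal directions.

The dynamics are $x_{t+1}=F(x_t,u_t)$, where $F$ is smooth and $u_t$ lies in an open convex set $\mathcal U\subset\mathbb R^m$. We assume that $F(\cdot,u)$ is homotopic to the identity, as it is for any sampled continuous-time system. Since $\mathcal U$ is convex, every continuous closed-loop map is then homotopic to the identity.

A policy is a sequence of $C^1$ maps $\pi_t:\mathcal X\to\mathcal U$. It may depend on a random seed drawn independently of $x_0$. The initial distribution $D$ has compact support.

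The task is to track a reference $x_t^*$ of period $P$, which may be constant. A stretch of $P$ steps is called a *lap*. The return is

$$J_T=\sum_{t=0}^T R_t(x_t),\qquad R_t=-\ell_t,$$

where $\ell_t\ge0$ is smooth, has period $P$ in $t$, and vanishes exactly at $x_t^*$.

Constants $c,C>0$ may change from line to line but never depend on $T$. The variance of a vector is the trace of its covariance.

## 4 Policy Gradients with an Imprecise Model

Along a rollout, set $A_t=\partial_xF$, $B_t=\partial_uF$ and $K_t=\partial_x\pi_t$, and let

$$\Phi_{t,s}=(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_s+B_sK_s).$$

For any parameterization of the policy, the chain rule gives

$$\nabla_\theta J_T=\sum_{s<T}q_{s,T}\,\partial_\theta\pi_s,\qquad q_{s,T}=\sum_{t=s+1}^T\nabla R_t(x_t)\,\Phi_{t,s+1}B_s. \tag{1}$$

A *model with error $\Delta$* is a pair of matrix fields $\hat A(x,u),\hat B(x,u)$ within $\Delta$ of $\partial_xF,\partial_uF$ along rollouts. Substituting them in (1) along the real trajectory gives the estimator of [1], which we mark with a hat.

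Our upper bounds control every $q_{s,T}$. Our lower bounds concern

$$g_T=(q_{0,T},\dots,q_{P-1,T}),$$

the gradient with respect to feedforward corrections in the first lap. Remark 1 and Theorem 2 also treat parameters shared across time.

**Regular policies.** A policy is *regular* if $\mathcal C=[\Phi_{P,1}B_0,\dots,\Phi_{P,P}B_{P-1}]$ satisfies $\|\lambda\mathcal C\|\ge c\|\lambda\|$ for all covectors $\lambda$ at $x_P$, uniformly over rollouts. For bounded gains, this says that the linearized system is uniformly controllable over the first lap.

**Stabilizing policies.** Let $0<\alpha<1$. A policy is *$\alpha$-stabilizing* if there are $M\ge1$, $\beta<1$ and $\rho_0>0$ such that the following hold, with 1 and 3 uniform over seeds:

1. Rollouts from the support of $D$ stay in a compact subset of $\mathcal X\times\mathcal U$ and have $\|K_t\|\le M$.
2. $\mathbb E\,\ell_t(x_t)\le M\alpha^t$.
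3. The reference is a closed-loop trajectory, and $\|\Phi_{t,s}\|\le M\beta^{t-s}$ along every closed-loop trajectory with $\operatorname{dist}(x_s,x_s^*)\le\rho_0$.

Condition 3 is the contraction hypothesis of [1], imposed only near the reference.

## 5 Exploding Gradients That Feedback Cannot Remove

**Running Example:** Consider velocity control on the sphere $S^k$, with $D$ uniform. Use a stereographic coordinate $y$ with the goal at $0$, and choose the feedback whose closed loop is $y\mapsto\beta y$. Every state except the antipode converges exponentially. With $\eta=\beta^T$,

$$\|\Phi_{T,0}\|=\frac{\eta(1+|y|^2)}{1+\eta^2|y|^2}. \tag{2}$$

The initial states with $1/\eta\le|y|\le2/\eta$ are still in transit at time $T$. They have probability of order $\eta^k$ and sensitivity of order $1/\eta$, so they contribute $\eta^{k-p}$ to the $p$-th moment. On the circle, stronger feedback therefore makes the second moment grow faster. We now show that no other stabilizing feedback avoids this behavior.

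### 5.1 Variance, Model-Bias and Sample Complexity

Say that $D$ *wraps a $k$-sphere* if there is a submanifold $Y\subset\mathcal X$ with $D\ge c\operatorname{vol}_Y$, together with a smooth map $S^k\to Y$ that is not null-homotopic in $\mathcal X$. A positive continuous density on a closed manifold does this for $k=k(\mathcal X)$. A fixed position with a uniformly random heading does it for $k=1$.

**Theorem 1.** *Suppose that $D$ wraps a $k$-sphere and that the policy is regular and $\alpha$-stabilizing. There are $c,\gamma>0$ such that the following hold for all large $T$. Maxima are over $t\in\{T-1,T\}$.*

*(a) $\mathbb E\|g_T\|^k\ge cT$. If $k=2$, then $\operatorname{Var}g_T\ge cT$.*

*(b) For each $p>k$ there is $c_p>0$ with*
$$\max_t\mathbb E\|g_t\|^p\ge c_p\,\alpha^{-(p/k-1)T}.$$
*If $k=1$, then $\max_t\operatorname{Var}g_t\ge c\,\alpha^{-T}$.*

*When $k=1$, the following also hold.*

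*(c) For every $\Delta>0$, some model with error $\Delta$, independent of $T$, has*
$$\max_t\mathbb E\|\hat g_t-g_t\|\ge c\big[(1+c\Delta)^{T-P}-1\big].$$
*For a deterministic policy, the bias $\|\mathbb E\hat g_t-\mathbb Eg_t\|$ obeys the same bound under some initial distribution within a factor $2$ of $D$.*

*(d) For some $N\ge e^{\gamma T}$, the average of $N$ independent exact gradients misses $\mathbb Eg_T$ by more than $1/8$ with probability at least $c$.*

*(e) For a deterministic policy, there are two initial distributions within a factor $2$ of $D$ with the following property. Any procedure that sees at most $ce^{\gamma T}$ sampled initial states misses $\mathbb Eg_T$ by at least $cT$, with probability at least $1/3$, under one of them. This holds even if the procedure knows $F$.*

Part (c) bears on the mismatch question of [1]. In this setting, no positive level of model error is safe at all horizons, however the stabilizing controller is designed.

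**Remark 1.** A time-independent parameter is enough for (b). Suppose that $\mathcal X$ is a Lie group and $F(ax,u)=aF(x,u)$, as for the unicycle. Let the parameter displace the tracked path rigidly, so that $\pi_t^a(x)=\pi_t(a^{-1}x)$. At the identity, the derivative of $x_t$ in a direction $\xi$ is $\xi x_t-\Phi_{t,0}\xi x_0$. The second inequality in (4) below then holds for this gradient, up to an additive constant. So the proof of (b) applies, with no regularity assumption.

### 5.2 Process Noise

With noise, we need neither a spread-out initial distribution nor a global convergence rate.

Let $\mathcal X=G\times\mathbb R^d$, where $G$ is a compact connected Lie group that is not simply connected. Examples are products of circles and copies of $SO(3)$. Consider a time-invariant policy and the dynamics

$$x_{t+1}=w_t\cdot F^\pi(x_t),\qquad F^\pi(x)=F(x,\pi(x)).$$

The $w_t$ are i.i.d. with a positive continuous density on $\mathcal X$. For angles this is additive noise. We write Jacobians in left-invariant frames, where multiplication by $w_t$ has identity Jacobian.

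**Theorem 2.** *Assume that $F$, $\pi$ and $R_t$ have bounded first derivatives, that $F^\pi$ has bounded range, and that the policy is regular. Suppose that $F^\pi$ has a fixed point at which its Jacobian has spectral radius less than one. Then for every initial distribution there are $c,\gamma>0$ such that, for all large $T$,*
$$\operatorname{Var}g_T\ge ce^{\gamma T},$$
*and the displayed bound of Theorem 1(c) holds.*

*If $d=0$ and $D$ has a density bounded below, the variance bound also holds for the gradient with respect to an output bias, $u_t=\pi(x_t)+\theta$.*

Here the feedback causes the explosion. For $x_{t+1}=x_t+u_t+w_t$ on the circle, every open-loop policy has $\Phi_{t,s}=1$ and $\operatorname{Var}g_T=O(T^2)$. Every locally stabilizing time-invariant policy has exponential variance.

## 6 Embedding Feedback That Attains the Limits

For the converse, the system must have enough control authority.

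**Return condition.** A system $\hat F$ satisfies the return condition if there are smooth feedback laws $\kappa_0,\dots,\kappa_{P-1}$ such that:

- the closed-loop maps are diffeomorphisms whose composition is the identity;
- the reference is one of the resulting trajectories;
- the linearization along each resulting lap is controllable.

Section 7 verifies this condition for standard robot models.

**Running Example:** For $p<k$, the contribution $\eta^{k-p}$ is small. The closed loop thus contracts in $p$-th mean, although it expands near the antipode. Our construction reproduces this on a general manifold. It confines strong expansion to thin tubes of codimension at least $k$. It also places the tubes at random, so that contraction in mean holds from every state and survives model error.

**Theorem 3.** *Let $k$ be an integer with $1\le k\le k(\mathcal X)$. Suppose that $n\ge2k$, or that $\mathcal X$ is $\mathbb R^n$ or $S^j\times\mathbb R^{n-j}$. Let $\hat F$ satisfy the return condition.*

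*(a) For each $1\le p<k$ there are $\alpha<1$, constants $\Delta_0,C>0$, and a regular $\alpha$-stabilizing policy $\pi$ for $\hat F$ with the following property. Let the real system $F$ be within $\Delta_0$ of $\hat F$ in $C^1$. Add to each $\pi_t$ any deterministic correction of $C^1$ norm at most $\Delta_0$. Then for every model with error $\Delta\le\Delta_0$ and all $s<T$,*
$$\mathbb E\|\hat q_{s,T}\|^p\le C,\qquad \mathbb E\|\hat q_{s,T}-q_{s,T}\|^p\le C\Delta^p.$$

*(b) For each $k\le p\le k+1$ and $\varepsilon>0$ there are $\alpha<1$ and a regular $\alpha$-stabilizing policy for $\hat F$ such that, on $\hat F$ and for all $s<T$,*
$$\mathbb E\|q_{s,T}\|^p\le C\alpha^{-(p/k-1+\varepsilon)T}.$$

The $C^1$ norms are taken on a fixed compact set.

Suppose that $\partial_\theta\pi_t$ is bounded and take $1<p\le2$ in part (a). Then the average $\hat g^N$ of $N$ independent estimates of $\nabla_\theta J_T$ satisfies

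$$\mathbb E\big\|\hat g^N-\nabla_\theta\mathbb EJ_T\big\|\le CT\big(\Delta+N^{-(1-1/p)}\big). \tag{3}$$

For $p=2$ these are the bias and variance rates of [1], now obtained without global contraction.

Combining Theorems 1 and 3 gives the main result.

**Corollary 1.** *Let $k=k(\mathcal X)<\infty$. Suppose that the system satisfies the hypotheses of Theorem 3 and that $D$ wraps a $k$-sphere. For $p\ge1$, a regular stabilizing policy with $\sup_T\mathbb E\|g_T\|^p<\infty$ exists if and only if $p<k$. Moreover:*

| State space | Variance lower bound | Variance attained | Model error tolerated at all horizons |
|---|---|---|---|
| $k=1$ | $c\,\alpha^{-T}$ (at $T$ or $T-1$) | $C\alpha^{-(1+\varepsilon)T}$ | zero |
| $k=2$ | $cT$ | $C\alpha^{-\varepsilon T}$ | positive |
| $k\ge3$ | none | $C$ | positive |

**Remark 2.** The condition $n\ge2k(\mathcal X)$ holds for the tangent bundle of every closed manifold. By Poincaré duality it also holds for every closed manifold that is not a homotopy sphere. In other cases, adding integrator states to the controller raises $n$ without changing $k$.

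## 7 Robotic Examples

**Unicycle.** This is the quadruped model of [1], with $\mathcal X=SE(2)$ and $k=1$. A policy with bounded gains is regular if its speed is bounded above and away from zero, and $P\ge2$. The dynamics are invariant under rigid motions. Hence the open-loop inputs that close one lap of a figure-8 at nonzero speed do so from every pose, and the return condition holds. With a random initial heading, the first row of Corollary 1 applies.

**Fully actuated arm.** Let the joint angles lie on a torus and advance by $v_t\,\delta t$, and let the torques set $v_{t+1}$ freely. The feedback $v_{t+1}=-v_t$ returns every state to itself in two steps, and the linearization is controllable in two steps. With uniformly random initial angles, the first row applies to regulation at any rest state.

**Changing the state representation.** The results suggest a remedy: let the policy observe the state in the universal cover. An unwrapped heading replaces $SE(2)$ by $\mathbb R^3$, and the return condition lifts because a figure-8 has zero net turning. A quaternion whose sign is propagated continuously replaces $SO(3)$ by $S^3$, raising $k$ from $1$ to $3$. Theorem 3(a) with $p=2$ applies in both cases, since its proof allows $\ell_t$ to have further zeros. The price is that the robot may take the long way around [12].

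For attitude kinematics $F(x,u)=x\exp(u)$, the contrast persists under noise. On $S^3$, the feedback of the running example has $\int\|\mathrm dF^\pi\|^2\le C\beta$, by (2). The noise density is bounded, so for small $\beta$ each Jacobian has conditional second moment at most $1/2$. The variance of $g_T$ is then bounded. On $SO(3)$, Theorem 2 rules this out for every regular, locally stabilizing, time-invariant policy.

## 8 Limitations

The lower bounds concern policies that are continuous in the current state. They do not cover hybrid policies or policies that remember $x_0$. They also do not conflict with experiments whose rollouts stay near the reference, and for small noise the constant $c$ in Theorem 2 can be very small.

The results concern estimation of the gradient. They do not show that optimization with clipped or truncated gradients must fail. The model in Theorem 1(c) is a field of Jacobians, and need not be the derivative of a map into $\mathcal X$. The reweighted distributions in (c) and (e) depend on $T$.

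The policies of Theorem 3 are randomized and time-varying, and we do not estimate their constants. The return condition is sufficient, but we do not claim it is necessary. For $k=2$, we do not determine the exact growth of the variance between the two bounds in Corollary 1.

## Appendix A: Proofs

Sections A.1–A.3 prove the three theorems. The lemmas they use are stated and proved in Section A.4.

### A.1 Proof of Theorem 1

Write $V_T=-J_T\ge0$. Let $L\ge2$ bound the one-step closed-loop Jacobians along rollouts.

**Reduction to the initial state.** For $T>P$, put $\lambda=\sum_{t=P}^T\nabla R_t\Phi_{t,P}$. Then

$$g_T=\lambda\mathcal C+O(1),\qquad \nabla_{x_0}J_T=\lambda\Phi_{P,0}+O(1),\qquad g_T-g_{T-1}=\nabla R_T\Phi_{T,P}\mathcal C.$$

Regularity therefore gives

$$\|\nabla_{x_0}V_T\|\le C(1+\|g_T\|),\qquad \|\nabla_{x_0}\ell_T(x_T)\|\le C\|g_T-g_{T-1}\|. \tag{4}$$

**Typical rollouts.** Choose $r_0\le\rho_0$ below the injectivity radius at every reference point, and set $\rho=r_0/(2M)$. Let $\tau$ be the first time at which $\operatorname{dist}(x_t,x_t^*)\le\rho$. Integrating condition 3 along a geodesic gives

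$$\operatorname{dist}(x_t,x_t^*)\le\beta^{t-\tau}r_0/2\qquad(t\ge\tau). \tag{5}$$

By compactness, there is $\underline\ell>0$ such that $\ell_t(x_t)\ge\underline\ell$ on any rollout with $\operatorname{dist}(x_t,x_t^*)\ge\rho/2$. Condition 2 then gives $\mathbb P(\tau>t)\le C\alpha^t$.

On the event $\{\tau\le t\}$ we have $V_T\le C(1+t)$ and $\|g_T\|\le CL^t$ for all $T$. Fix $t_0$ such that $\mathcal G=\{\tau\le t_0\}$ has probability at least $1/2$, and let $C_0$ bound $\|g_T\|$ on $\mathcal G$. Then $\|\mathbb Eg_T\|\le C_0+\sqrt{2\operatorname{Var}g_T}$, so

$$\mathbb E\|g_T\|^2\le5\operatorname{Var}g_T+2C_0^2.$$

Thus the variance claims follow from the moment claims.

**Slicing by spheres.** Let $\sigma:S^k\to Y$ be the given sphere, and let $\Pi$ be a tubular-neighborhood projection onto $Y$. Put $\sigma_a=\Pi(\sigma+a)$, with $a$ uniform in a small ball of the ambient space. These maps are uniformly Lipschitz and homotopic to $\sigma$.

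Let $\mu$ be the uniform probability measure on $S^k$. Since $\Pi$ is a submersion, the law of $\sigma_a(z)$ has a bounded density on $Y$, uniformly in $z$. So every measurable $Z\ge0$ satisfies

$$\mathbb E_a\int Z\circ\sigma_a\,d\mu\le C\int Z\,dD. \tag{6}$$

Call a pair consisting of $a$ and a seed *good* if, for $x_0=\sigma_a(z)$, the $\mu$-averages of $\ell_T(x_T)$ and $V_T$ are at most $C\alpha^T$ and $C$ respectively. By (6) and Markov's inequality, a pair is good with probability at least $1/2$ when $C$ is large.

For every pair, the map $x_0\mapsto x_T$ is homotopic to the identity. So the image of the sphere at time $T$ is not null-homotopic, and cannot lie in the ball of radius $r_0$ about $x_T^*$. By (5), some $z_*\in S^k$ has $\tau>T$.

Rollouts starting from points $z$ within $cL^{-T}$ of $z_*$ stay at least $\rho/2$ from the reference up to time $T$. Hence

$$\ell_T(x_T)\ge\underline\ell\ \text{ at }z_*,\qquad V_T\ge\underline\ell\,T\ \text{ within distance }cL^{-T}\text{ of }z_*. \tag{7}$$

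**Parts (a) and (b).** For a good pair and large $T$, Lemma 1(ii) and (7) give $\int|\nabla_zV_T|^k\,d\mu\ge cT$. Lemma 1(i) gives

$$\int|\nabla_z\ell_T(x_T)|^p\,d\mu\ge c\,\alpha^{-(p/k-1)T}.$$

Now apply (6) and (4). This proves (a) and shows that

$$\mathbb E\|g_T-g_{T-1}\|^p\ge c\,\alpha^{-(p/k-1)T}, \tag{8}$$

both for $p>k$ and for $p=k=1$. Part (b) follows from the triangle inequality.

**Part (c).** Take $(\hat A,\hat B)=(1+\delta)(A,B)$ with $\delta=c\Delta$, and let $e_T=\hat g_T-g_T$. By (1), block $s$ of $e_T-e_{T-1}$ equals block $s$ of $g_T-g_{T-1}$ multiplied by $(1+\delta)^{T-s}-1$. The first claim follows from (8) with $p=k=1$.

For the bias, choose $t\in\{T-1,T\}$ and a coordinate $e$ of $e_t$ such that $\mathbb E|e|$ obeys this lower bound. The integrals of $e$ against the two measures $(1+\mathbf 1\{\pm e>0\})D$ differ by $\mathbb E|e|$. Both measures have mass between $1$ and $2$. After normalization, one of them has bias at least $\mathbb E|e|/4$.

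**Part (d).** Let $\mathcal E=\{V_T\ge\underline\ell\,T/2\}$. This event forces $\tau\ge cT$, so $\mathbb P(\mathcal E)\le e^{-\gamma T}$ for some $\gamma>0$.

Along a good loop, $V_T$ has minimum at most $C$ and maximum at least $\underline\ell\,T$. Its variation inside $\mathcal E$ is therefore at least $\underline\ell\,T/2$. By (6) and (4),

$$\mathbb E\big[\|g_T\|\mathbf 1_{\mathcal E}\big]\ge cT. \tag{9}$$

Since $\|g_T\|\le CL^T$, the left side is at most

$$1+\int_{e^{\gamma T}}^{CL^T}\mathbb P(\|g_T\|>v)\,dv.$$

Hence some $v\ge e^{\gamma T}$ satisfies $\mathbb P(\|g_T\|>v)\ge c/v$.

Take $N=\lceil v\rceil$, and let $Z_1,\dots,Z_N$ be the termwise differences of two independent batches. Using the event $\mathcal G$ for the second batch, we get $\mathbb P(\|Z_i\|>v/2)\ge c/(2v)$. Lévy's inequality for independent symmetric vectors [22] states that

$$\mathbb P\Big(\max_i\|Z_i\|>v/2\Big)\le2\,\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>v/2\Big).$$

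The left side is at least $1-e^{-c/2}$. So the two batch means differ by more than $1/4$ with probability bounded below. This proves (d).

**Part (e).** Some coordinate $g$ of $g_T$ satisfies (9), with a smaller $c$. For large $T$, the events $\mathcal E$ and $\mathcal G$ are disjoint sets of initial states. Put

$$Z=\operatorname{sign}(g)\mathbf 1_{\mathcal E}-\kappa\mathbf 1_{\mathcal G},$$

with $\kappa$ chosen so that $\mathbb EZ=0$. Then $|\kappa|\le2\mathbb P(\mathcal E)\le1$.

The distributions $(1\pm Z/2)D$ are at total variation distance at most $e^{-\gamma T}$. Their means of $g$ differ by $\mathbb E[Zg]\ge cT-C_0$. With at most $e^{\gamma T}/3$ samples, the two error probabilities of any test between them sum to at least $2/3$. An estimate with error below half the gap would give such a test, which proves (e). ∎

### A.2 Proof of Theorem 2

In this section $A(x)$ is the closed-loop Jacobian, $L\ge1$ bounds its norm, and $\Phi_t=A(x_{t-1})\cdots A(x_0)$. Since $F^\pi$ has bounded range, there is a probability measure $\nu$ with positive continuous density such that, uniformly in the current state:

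- **(N1)** the law of the next state is at least $c\nu$;
- **(N2)** for each $\epsilon>0$, that law is at most $C_\epsilon\nu$ plus a measure of mass $\epsilon$.

We first show that $\mathbb E_\nu\|\Phi_t\|^2$ grows exponentially.

**Step 1: the first moment cannot decay.** For fixed noise, the map $x_0\mapsto x_t$ is homotopic to the identity. In a left-invariant metric, loops that are not null-homotopic have length bounded below. Apply this to the images of the loops $\sigma_a$ of Section A.1, and use (6) with $\nu$ in place of $D$. This gives

$$\mathbb E_\nu\|\Phi_t\|\ge c\qquad\text{for all }t. \tag{10}$$

**Step 2: a dichotomy for each irreducible block.** Choose a basis in which all the $A(x)$ are block upper triangular and each family of diagonal blocks has no common invariant subspace other than zero and the whole space. Fix one diagonal block $A_\circ(x)$. Let $\Psi_t$ be its product along the chain, and put $a_t=\mathbb E_\nu\|\Psi_t\|^2$.

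We claim that all square matrices $M_1,M_2$ of this size satisfy

$$\sum_{j=0}^n\int\|M_1A_\circ(y_j)\cdots A_\circ(y_1)M_2\|^2\,d\nu^{\otimes j}\ge c\|M_1\|^2\|M_2\|^2.$$

Suppose the left side vanishes and $M_2\ne0$. The images of the range of $M_2$ under products of length at most $n$ span a nonzero invariant subspace, hence the whole space. Since $M_1$ annihilates these images, $M_1=0$. Compactness and homogeneity now prove the claim.

Apply (N1) to the transitions into $x_s,\dots,x_{s+j}$ and sum over $j$. This gives $\sum_{j\le n}a_{s+j+t}\ge c\,a_sa_t$. Since $a_{s+t+j}\le Ca_{s+t}$, we obtain $a_{s+t}\ge c_1a_sa_t$ for all $s,t\ge1$.

There are now two cases. Either $a_t\le1/c_1$ for all $t\ge1$, or $a_t$ grows exponentially along the multiples of some $t_1$. In the second case $\mathbb E_\nu\|\Phi_t\|^2\ge ce^{\gamma t}$ for all $t$, because $\|\Phi_{t+i}\|\le L^i\|\Phi_t\|$.

**Step 3: a bounded block has decaying first moment.** Suppose that $a_t$ is bounded, and put $m_t^{(p)}=\sup_x\mathbb E_x\|\Psi_t\|^p$. Taking $\epsilon$ small in (N2) gives

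$$m^{(p)}_{t+1}\le C\,\mathbb E_\nu\|\Psi_t\|^p+\tfrac12m^{(p)}_t\qquad(p=1,2). \tag{11}$$

In particular $m_t^{(2)}$ is bounded.

Let $\epsilon>0$. There are an integer $H$ and a neighborhood $O$ of the stable fixed point such that any product of $H$ matrices $A_\circ(x)$ with $x\in O$ has norm below $\epsilon$. By (N1), given $x_0,\dots,x_{t-1}$, the next $H$ states lie in $O$ with probability bounded below. On that event $\|\Psi_{t+H}\|\le\epsilon\|\Psi_t\|$.

By Fatou's lemma, $\liminf_t\|\Psi_t\|<\infty$ almost surely. Since $\epsilon$ is arbitrary, the conditional Borel–Cantelli lemma gives $\inf_t\|\Psi_t\|=0$ almost surely.

Let $\tau_\epsilon$ be the first time at which $\|\Psi_t\|\le\epsilon$. The strong Markov property and the Cauchy–Schwarz inequality give

$$\mathbb E_\nu\|\Psi_t\|\le C\epsilon+C\,\mathbb P(\tau_\epsilon>t)^{1/2}.$$

Thus $\mathbb E_\nu\|\Psi_t\|\to0$, and (11) gives $m_t^{(1)}\to0$. The sequence $m_t^{(1)}$ is submultiplicative, so it decays exponentially.

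**Step 4: some block is unbounded.** Suppose that every block has bounded $a_t$. Split each $A(x)$ into its block diagonal part and its strictly upper triangular part, and expand $\Phi_t$. Terms with $n$ or more strictly triangular factors vanish, so at most $(t+1)^n$ terms remain. By Step 3 and the Markov property, each has expected norm at most $Ce^{-ct}$. This contradicts (10).

By Step 2, we conclude that $\mathbb E_\nu\|\Phi_t\|^2\ge ce^{\gamma t}$.

**Step 5: from sensitivities to gradients.** For $v\ne0$, the function $y\mapsto\nabla R_T(y)v$ vanishes at $x_T^*$. It is not identically zero, because $R_T$ would otherwise be constant along the curve $x_T^*\exp(sv)$. Its $\nu$-variance is therefore at least $c\|v\|^2$, and its $L^1(\nu)$ norm is at least $c\|v\|$.

Condition on $x_0,\dots,x_{T-1}$ in the identity $g_T=g_{T-1}+\nabla R_T(x_T)\Phi_{T,P}\mathcal C$. Using (N1) and regularity,

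$$\operatorname{Var}g_T\ge c\,\mathbb E\|\Phi_{T,P}\mathcal C\|^2\ge c\,\mathbb E_\nu\|\Phi_{T-P}\|^2\ge ce^{\gamma T}.$$

In the same way, (10) gives $\mathbb E\|g_T-g_{T-1}\|\ge c$. This is all that the proof of the displayed bound in Theorem 1(c) requires.

**Step 6: the output bias.** Let $d=0$. Put

$$S_{s,T}=\sum_{i=s}^{T-1}\Phi_{T,i+1}B_i,\qquad b_t=\mathbb E_\nu\|S_{0,t}\|^2.$$

Then $\partial_\theta x_T=S_{0,T}$, and the conditioning of Step 5 gives $\operatorname{Var}\nabla_\theta J_T\ge c\,b_T$.

By compactness, all transition laws are at most $C\nu$. Hence $\mathbb E_\nu\|S_{s,T}\|^2\le Cb_{T-s}$. We also have $b_{t+1}\le C(1+b_t)$ and $\Phi_{T,s+1}B_s=S_{s,T}-S_{s+1,T}$. Therefore

$$ce^{\gamma T}\le\mathbb E_\nu\|\Phi_{T,P}\mathcal C\|^2\le C\sum_{s\le P}b_{T-s}\le C(1+b_{T-P}).$$

So $b_T$ grows exponentially. ∎

### A.3 Proof of Theorem 3

Apply Lemma 3 with $o=x_0^*$ and $\Omega_0=\operatorname{supp}D$. This gives a compact set $\Omega$ and, for each small $r$, a random diffeomorphism $h$ with finitely many values.

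Lemma 2 realizes each value by feedback. Padding with laps of $\kappa$, we may assume that all values take the same number $H$ of steps. The policy runs one lap of $\kappa$. It then runs blocks of $H$ steps, which realize independent copies of $h$.

The first lap makes the policy regular. Condition 1 holds because $h(\Omega)\subset\Omega$ and only finitely many feedback laws occur. Choose $r$ small enough that $\alpha^H:=C_1r^k<1$. The distance bound in (12) gives condition 2, and the contraction of $h$ near $o$ gives condition 3.

Put $\Lambda=C_1r^{k-p}\log^n(1/r)$. By (12), the conditional $p$-th moment of the Jacobian of each block is at most $\Lambda$.

**Part (b).** Here $\Lambda\ge1$ for small $r$. Successive conditioning and (1) give $\mathbb E\|q_{s,T}\|^p\le CT^p\Lambda^{T/H}$. As $r\to0$,

$$\frac{\log\Lambda}{\log\alpha^{-H}}\to\frac pk-1.$$

Taking $r$ small proves (b).

**Part (a).** Since $p<k$, we can fix $r$ so that $\Lambda\le4^{-p}$. By continuity and compactness, the following hold for small $\Delta_0$:

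- The perturbed system lies in $\Omega$ at the start of every block.
- On a block starting at $x$, both the true and the model products of Jacobians are within $1/4$ of $\mathrm dh(x)$.

Each such block product therefore has conditional $L^p$ norm at most $1/2$. Incomplete blocks and the first lap contribute bounded factors. It follows that $\hat\Phi_{t,s}$ has $L^p$ norm at most $C2^{-(t-s)/H}$, and summing in (1) gives the first bound.

For the second bound, telescope $\hat\Phi_{t,s+1}\hat B_s-\Phi_{t,s+1}B_s$ into $t-s$ products. Each product has one factor of norm $O(\Delta)$, with model factors to its left and true factors to its right. All but at most three of its blocks are complete and of a single type. Its $L^p$ norm is thus at most $C\Delta\,2^{-(t-s)/H}$. Summing over the products and over $t$ proves the claim.

Finally, independent centered vectors in a Euclidean space satisfy $\mathbb E\|\sum_iZ_i\|^p\le2^p\sum_i\mathbb E\|Z_i\|^p$ for $1\le p\le2$, by symmetrization. Together with (1), this gives (3). ∎

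### A.4 Supporting Lemmas

**Lemma 1.** *Let $f\ge0$ be a $C^1$ function on $S^k$ with mean $\bar f$.*

*(i) Suppose that $p>k$ or $p=k=1$. If $\max f\ge1$ and $\bar f\le\epsilon\le1/4$, then $\int|\nabla f|^p\,d\mu\ge c\,\epsilon^{1-p/k}$.*

*(ii) If $f\ge H$ on a ball of radius $r\le1/2$, then $H-C\bar f\le C\|\nabla f\|_{L^k}\big(\log(2/r)\big)^{1-1/k}$.*

*Proof.* (i) The set $\{f>1/2\}$ has measure at most $2\epsilon$. So some point with $f\le1/2$ lies within $C\epsilon^{1/k}$ of the maximizer. Apply Morrey's inequality,

$$|f(z)-f(z')|\le C\|\nabla f\|_{L^p}\operatorname{dist}(z,z')^{1-k/p}.$$

For $p=k=1$ this inequality is the fundamental theorem of calculus.

(ii) Let $d$ be the distance to the center of the ball, and let $f_s$ be the mean of $f$ on $\{d=s\}$. Then $f_r\ge H$, while $f_s\le C\bar f$ for some $s\in[1,2]$. In polar coordinates,

$$f_r-f_s\le C\int_{r<d<2}|\nabla f|\,d^{1-k}\,d\mu.$$

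Hölder's inequality and the bound $\int_{r<d<2}d^{-k}\,d\mu\le C\log(2/r)$ finish the proof. ∎

Fix $o\in\mathcal X$. Call a diffeomorphism *admissible* if it is the end of a compactly supported smooth isotopy that starts at the identity and fixes $o$. Compositions of admissible maps are admissible.

**Lemma 2.** *Suppose the return condition holds and $o=x_0^*$. Every admissible diffeomorphism is the closed-loop map of $\hat F$ over a whole number of laps, under smooth feedback laws for which the reference is a trajectory.*

*Proof.* By subdividing the isotopy, it suffices to treat a map $h$ that fixes $o$, is supported in a fixed compact set, and is arbitrarily $C^1$-close to the identity.

Let $E(x,v)$ be the state after one lap from $x$ with inputs $u_t=\kappa_t(x_t)+v_t$. Then $E(x,0)=x$, and $\mathcal C(x)=\partial_vE(x,0)$ is onto $T_x\mathcal X$. Apply the inverse function theorem to

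$$(x,\xi)\mapsto\big(x,E(x,\mathcal C(x)^\top\xi)\big),\qquad\xi\in T_x\mathcal X.$$

This gives a smooth function $v(x,y)$ near the diagonal with $E(x,v(x,y))=y$ and $v(x,x)=0$.

Let $\psi_t(x)$ be the state at step $t$ of the lap from $x$ with offsets $v(x,h(x))$. This map is $C^1$-close to the corresponding nominal diffeomorphism and equals it outside a compact set. It is therefore a diffeomorphism. Define

$$\pi_t(y)=\kappa_t(y)+v_t(x,h(x)),\qquad x=\psi_t^{-1}(y).$$

These laws realize $h$. The offsets vanish along the reference because $h(o)=o$. ∎

**Lemma 3.** *Let $\mathcal X$ and $k$ be as in Theorem 3. Fix $o\in\mathcal X$, a compact set $\Omega_0$, and $1\le p\le k+1$. There are a compact set $\Omega$ with $\Omega_0\subset\operatorname{int}\Omega$, a ball $V$ about $o$, and a constant $C_1$ with the following property.*

*For every small $r>0$ there is a random admissible diffeomorphism $h$ taking finitely many values. It satisfies $h(\Omega)\subset\operatorname{int}\Omega$ and $\|\mathrm dh\|\le C_1r^k$ on $V$, and for all $x\in\Omega$,*

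$$\mathbb E\operatorname{dist}(h(x),o)\le C_1r^k\operatorname{dist}(x,o),\qquad \mathbb E\|\mathrm dh(x)\|^p\le C_1r^{k-p}\log^n(1/r). \tag{12}$$

*Proof.* All constants in this proof are independent of $r$.

**Step 1: a Morse flow.** By [23, §§2–4], there is a proper Morse function $f\ge0$ on $\mathcal X$ with finitely many critical points, whose value at each critical point equals the index. In the noncompact case, take such a function on the compact manifold with boundary and rescale it to tend to infinity at the boundary. After composing with a diffeomorphism, we may assume that $o$ is a minimum.

There is also a descending gradient-like field with the following normal form. Near each critical point of index $j$ there are coordinates $(y,z)\in\mathbb R^j\times\mathbb R^{n-j}$ in which

$$f=j-|y|^2+|z|^2$$

and the field is $(y,-z)$. Fix $\varrho$ with $16\varrho^2<1/2$ such that the charts $\{|y|,|z|\le4\varrho\}$ are defined and disjoint.

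Let $\Gamma$ be the union of the unstable manifolds of the critical points of index less than $k$. It is the intersection of the forward images of $W=\{f\le k-1/2\}$. So the flow eventually carries $W$ into any neighborhood of $\Gamma$.

**Step 2: moving $\Gamma$ into a ball.** Let $\mathcal B$ be the open unit ball of a chart of radius $3$ centered at $o$. We find an admissible map $e$ with $e(\Gamma)\subset\mathcal B$.

For $\mathbb R^n$ and $S^j\times\mathbb R^{n-j}$, choose $f$ with one or two critical points respectively. Then $\Gamma=\{o\}$, and $e$ can be the identity.

Otherwise $n\ge2k$. List the unstable manifolds in $\Gamma$ by nondecreasing dimension, starting with $\{o\}$, and let $\Gamma_i$ be the union of the first $i$. Each $\Gamma_i$ is compact, since an unstable manifold accumulates only on those of smaller index.

Suppose that $e_{i-1}(\Gamma_{i-1})\subset\mathcal B$, and put $\mathcal B'=e_{i-1}^{-1}(\mathcal B)$. The next unstable manifold $Q\cong\mathbb R^j$ has $j<k$ and is properly embedded in $\mathcal X\setminus\Gamma_{i-1}$. Outside a compact disc, it lies in $\mathcal B'$. Since $\mathcal X$ is $(k-1)$-connected and $\mathcal B'$ is contractible, this disc can be homotoped into $\mathcal B'$ with its boundary fixed.

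The track of the homotopy has dimension at most $k$, and $\Gamma_{i-1}$ is a finite union of manifolds of dimension at most $k-1$. Since $2k-1<n$, a small perturbation makes them disjoint.

We now use two standard facts [24; 25, Ch. 8]:

- If $n\ge2j+2$, a compactly supported homotopy of a properly embedded $j$-manifold can be approximated by a compactly supported isotopy.
- Such an isotopy extends to a compactly supported ambient isotopy.

Applied in $\mathcal X\setminus\Gamma_{i-1}$, they give an admissible map $e'$ that fixes $\Gamma_{i-1}$ and sends $Q$ into $\mathcal B'$. Setting $e_i=e_{i-1}\circ e'$ completes the induction.

**Step 3: passing the remaining critical points.** Fix an index $j$ with $k\le j\le n$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $\{|y|,|z|\le2\varrho\}$ and supported in $\{|y|,|z|<3\varrho\}$. Fix $0<\delta\le\varrho/9$ with $\delta\|\nabla\chi\|_\infty\le1/2$.

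Draw $a$ uniformly from the grid $r\mathbb Z^j\cap\{|a|\le\delta/4\}$, independently for each $j$. In every chart of index $j$, set

$$b_j(y,z)=\Big(y+\delta\chi(y,z)\frac{y-a}{\sqrt{|y-a|^2+r^2}},\ z\Big),$$

and let $b_j$ be the identity elsewhere.

The fraction is the gradient of a convex function and has norm at most $1$. So the $y$-Jacobian of $b_j$ has symmetric part at least $I/2$, and $b_j$ is a diffeomorphism. Scaling the displacement to zero shows that it is admissible. It raises $f$ by at most $\varrho^2$, and in the charts

$$\|\mathrm db_j\|\le C\big(|y-a|^2+r^2\big)^{-1/2}.$$

Say that $b_j$ *fails* at a point if the point lies in one of these charts and $|y-a|<r$. The grid has at least $cr^{-j}$ points, and at most $3^j$ of them cause failure at a given point. Comparing the sum over the grid with an integral, we obtain at every point

$$\mathbb P(\text{fail})\le Cr^j,\qquad \mathbb E\big[\|\mathrm db_j\|^p;\text{fail}\big]\le Cr^{j-p},\qquad \mathbb E\|\mathrm db_j\|^p\le\begin{cases}C\log(1/r)&p\le j,\\ Cr^{j-p}&p>j.\end{cases} \tag{13}$$

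Let $O_j$ be the union of the sets $\{|y|<\delta/4,\ |z|<2\varrho\}$ over the charts of index $j$. Put

$$S_j=\{f\le j+2\varrho^2\}\setminus O_j.$$

We claim that if $f(x)\le j+\varrho^2$ and $b_j$ does not fail at $x$, then $b_j(x)\in S_j$. Indeed, $b_j(x)\in O_j$ would force $\chi(x)=1$. The new $y$-coordinate would then be at least $\delta/\sqrt2$ from $a$, and hence more than $\delta/4$ from $0$. This is a contradiction.

Within $\{f\le j+2\varrho^2\}$, the stable manifolds of index $j$ are the discs $\{y=0,\ |z|^2\le2\varrho^2\}$, which lie in $O_j$. So every point of the compact set $S_j$ flows to a critical point of index less than $j$.

**Step 4: assembling $h$.** In the chart containing $\mathcal B$, define

$$\varsigma(x)=\big(r^k+(1-r^k)\zeta(|x|)\big)x.$$

Here $\zeta$ is smooth and nondecreasing, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$. Extended by the identity, $\varsigma$ is admissible. Its derivative is at most $C$ everywhere and at most $Cr^k$ on $\mathcal B$.

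Choose $f_0>\max(n,k)+1$ so that $\{f<f_0\}$ contains $\Omega_0$, the support of $e$, and all the charts. Let $\Omega=\{f\le f_0\}$, and set $S_j=\Omega$ for $j>n$. Cut off the Morse field outside a neighborhood of $\Omega$.

By compactness, the flow map $\psi$ for a sufficiently large fixed time satisfies

$$\psi(S_{j+1})\subset\{f<j+\varrho^2\}\quad(k\le j\le n),\qquad e(\psi(S_k))\subset\mathcal B.$$

Define

$$h=\varsigma\circ e\circ\psi\circ(b_k\circ\psi)\circ\cdots\circ(b_n\circ\psi).$$

This map is admissible and sends $\Omega$ into $\{f<f_0\}$.

The set $W\subset S_k$ is forward invariant under $\psi$, and every $b_j$ is the identity on it. Hence $\|\mathrm dh\|\le Cr^k$ on $W$. Take $V$ to be a small ball about $o$ inside $W$.

**Step 5: the estimates.** Fix $x\in\Omega$. If no $b_j$ fails along its path, Step 3 shows that the point is in $\mathcal B$ when $\varsigma$ is applied. It then ends within $Cr^k$ of $o$. By (13), some $b_j$ fails with probability at most $Cr^k$. So $\mathbb E\operatorname{dist}(h(x),o)\le Cr^k$.

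This gives the first bound in (12) for $x\notin V$. For $x\in V$, it follows from the bound on $\mathrm dh$.

For the second bound, the derivatives of $\psi$, $e$ and $\varsigma$ are bounded, and we apply (13) conditionally, one factor at a time.

If $p\le k$, split according to whether some $b_j$ fails. This gives

$$\mathbb E\|\mathrm dh(x)\|^p\le C\log^n(1/r)\Big(r^{kp}+\sum_{j=k}^nr^{j-p}\Big)\le Cr^{k-p}\log^n(1/r).$$

If $k<p\le k+1$, then $b_k$ contributes at most $Cr^{k-p}$, and every other $b_j$ contributes at most $C\log(1/r)$. This proves (12). ∎
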